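# Quantum Zero-Sum Games via Learned Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-sum games over density matrices arise in large-margin metric learning, semidefinite programming and adversarial quantum learning. The standard solver is optimistic matrix multiplicative weights, which reaches an $\varepsilon$-equilibrium in dimension $n$ after $O(\log n/\varepsilon)$ gradient queries. How many queries are really needed? We settle this question for deterministic algorithms: when $n\ge1/\varepsilon$, the complexity of quantum zero-sum games is
$$\Theta\!\left(\frac{\log n}{\varepsilon\log(1/\varepsilon)}\right).$$
The upper bound is attained by Learned Optimism, a method that forecasts each gradient from a model of the game fitted along the way. When one player is classical, which is the case of semidefinite feasibility, the same method needs only $\tilde O(\varepsilon^{-2/3})$ queries. This improves polynomially on the $1/\varepsilon$ rate known since 2004, and the new exponent is optimal.

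## 1 Introduction

Matrix multiplicative weights is the basic tool for learning a positive semidefinite matrix. Tsuda et al. (2005) used it to learn kernel matrices. Jain and Watrous (2009) showed that it solves a quantum zero-sum game in $O(\log n/\varepsilon^2)$ rounds. Optimistic updates reduce this to $O(\log n/\varepsilon)$ (Vasconcelos et al., 2025), and mirror prox and smoothing give the same dependence on $\varepsilon$ for semidefinite problems (Nemirovski, 2004; Nesterov, 2007). Later work gave faster convergence with instance-dependent constants (Su et al., 2025) and lower bounds for particular optimistic dynamics (Su et al., 2026). For classical games, Karmarkar et al. (2025, 2026) lowered the worst-case query count to $\tilde O(\varepsilon^{-2/3})$, matching the lower bound of Kornowski and Shamir (2025). Their results cover a simplex playing against a simplex or a Euclidean ball. To our knowledge, the optimal rate over density matrices has remained open, both with one matrix player and with two. We show that the exponent is $2/3$ in the first case and $1$ in the second, where we determine the complexity up to a constant factor.

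Our algorithm makes optimistic updates (Chiang et al., 2012; Rakhlin and Sridharan, 2013) with hints that come from a learned payoff matrix. From Karmarkar et al. we take the ideas of choosing step sizes by movement and of charging unproductive rounds to the model's error in a local Frobenius norm. Two further tools make this work for matrices that do not commute. First, totally corrective entropy projections, as in Warmuth et al. (2006), let us dominate a long run of iterates by one matrix of constant trace. Second, we show that the part of the prediction error that the Frobenius norm does not control is logarithmically small. For the lower bound, we embed a Euclidean chain in the style of Nemirovski (1992) and Ouyang and Xu (2021) into a quantum game. We then nest many such games, hiding each from earlier queries inside a quantum error-correcting code of Knill et al. (2000).

**Outline.** Section 2 states the problem, the algorithm and our two main theorems. Section 3 describes the hard games. Section 4 analyzes the algorithm.

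## 2 Main Result

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $X^*$ for the adjoint. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{tr}XY$. A subscript on $\operatorname{tr}$ names the tensor factor that is traced out. The set of $n\times n$ positive semidefinite matrices of trace one is $\mathcal D_n$. Relative entropy is $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$.

### 2.1 Problem statement

Let $m,n\ge2$. A *quantum game* is a Hermitian operator $U$ on $\mathbb C^m\otimes\mathbb C^n$ with $\|U\|\le1$. The first player picks $\rho\in\mathcal D_m$ to maximize
$$f_U(\rho,\sigma)=\operatorname{tr}\,U(\rho\otimes\sigma),$$
and the second picks $\sigma\in\mathcal D_n$ to minimize it.

In a *semidefinite game*, $U=\sum_{i=1}^me_ie_i^*\otimes A_i$ and $\rho$ is diagonal. Its value is $\min_\sigma\max_i\operatorname{tr}A_i\sigma$. For example, let $a_i$ be the difference of two similar points, let $b_i$ be the difference of two dissimilar points, and put $A_i=a_ia_i^*-b_ib_i^*$. The second player then seeks the trace-one Mahalanobis metric with the largest margin.

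In either case, let $\mathcal U$ be the convex set of admissible operators $U$. Let $\mathcal Z$ be the set of strategy pairs, written as block-diagonal matrices $z=\rho\oplus\sigma$. The operator $U$ is unknown, and a *query* at $z\in\mathcal Z$ returns both players' loss gradients:
$$G_U(z)=\big(-\operatorname{tr}_2[U(I\otimes\sigma)]\big)\oplus\operatorname{tr}_1[U(\rho\otimes I)].$$
We abbreviate $G=G_U$. This map is linear, and
$$\langle G(z),z'\rangle=f_U(\rho,\sigma')-f_U(\rho',\sigma).\tag{1}$$
In particular, $\langle G(z),z\rangle=0$. The goal is to find an *$\varepsilon$-equilibrium*, meaning a pair $z$ with
$$\operatorname{gap}(z):=\max_{z'\in\mathcal Z}\,-\langle G(z),z'\rangle\le\varepsilon.$$
Only queries are counted, and auxiliary problems on known data are solved exactly. We have not optimized constants.

### 2.2 Learned Optimism

Algorithm 1 maintains a strategy pair $z_t$ and a model $M_t\in\mathcal U$. It starts from $z_1=(I/m)\oplus(I/n)$ and measures progress by
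$$R(z)=D(z\|z_1)\in[0,\log mn].$$
Rounds are grouped into epochs, and $s$ denotes the first round of the current epoch.

---
**Algorithm 1** Learned Optimism (accuracy $\varepsilon$, step size $\eta$)

Set $\kappa=\eta\varepsilon$, $k=\lceil\log_2(1/\varepsilon)\rceil$, $M_1=0$ and $s=1$. For $t=1,2,\dots$:

1. *(Forecast.)* Query $G(z_t)$ and define $h_t(w)=G(z_t)+G_{M_t}(w-z_t)$.
2. *(Optimistic step.)* Find $\alpha_t\in[0,\eta]$ and $w_t$ such that
$$w_t=\arg\min_{z\in\mathcal Z}\ \alpha_t\langle h_t(w_t),z\rangle+D(z\|z_t)$$
and $D(w_t\|z_t)\le\kappa$, with equality unless $\alpha_t=\eta$.
3. *(Test.)* Query $G(w_t)$. If a convex combination of $w_1,\dots,w_t$ has gap at most $\varepsilon$, return it.
4. *(Corrective step.)* Let $z_{t+1}$ minimize $R$ over
$$K_{t+1}=\{z\in\mathcal Z:\langle G(w_i),z\rangle\le-\varepsilon\text{ for all }i\le t\}.$$
5. *(New epoch.)* If $R(z_{t+1})-R(z_s)>1/k^2$, set $s=t+1$ and $M_{t+1}=M_t$.
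6. *(Learning.)* Otherwise, let $M_{t+1}$ minimize $\|M-M_t\|_{\tau_t}$ over those $M\in\mathcal U$ with $G_M(z_t)=G(z_t)$ and $G_M(w_t)=G(w_t)$.

---

We now define the norm in step 6. For positive definite $\tau=\tau^{(1)}\oplus\tau^{(2)}$ and Hermitian $F$, put
$$\|F\|_\tau^2=\operatorname{tr}\big[(\tau^{(1)}\otimes\tau^{(2)})F^2\big].$$
Call the intervals $[s+a2^i,\,s+(a+1)2^i]$, for integers $a\ge0$ and $0\le i<k$, *dyadic*. The algorithm uses
$$\tau_t=3\Big(z_s+k\sum_{\text{dyadic }[a,b]\subseteq[s,t+1]}(\sqrt{z_b}-\sqrt{z_a})^2+\sum_{i=s}^t(\sqrt{w_i}-\sqrt{z_i})^2\Big).\tag{2}$$
Appendix A checks that every step is well defined.

**Theorem 1 (quantum games).** *For $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-equilibrium of every quantum game with*
$$O\!\left(\frac{\log mn}{\varepsilon\log(1/\varepsilon)}\right)$$
*queries. If $\varepsilon\le10^{-4}$ and $m=n\ge1/\varepsilon$, every deterministic algorithm needs this many queries in the worst case, up to an absolute constant factor.*

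**Theorem 2 (semidefinite games).** *For $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-equilibrium of every semidefinite game with*
$$O\!\left(\log(mn)\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\Big)^{2/3}\right)$$
*queries. If $\varepsilon\le10^{-4}$ and $m,n\ge\varepsilon^{-2/3}$, every deterministic algorithm needs $\Omega(\varepsilon^{-2/3})$ queries in the worst case.*

The lower bound in Theorem 2 is essentially that of Kornowski and Shamir (2025). We include a short proof in Appendix C.4.

## 3 Hard Games

Fix an integer $p\ge2$, and put $\ell=26p$, $\mu=1/\ell$ and $\nu=15/2$. For orthonormal $v_1,\dots,v_\ell\in\mathbb C^N$, define
$$A=\sum_{i<\ell}\Big(1-\frac i\ell\Big)(v_iv_{i+1}^*-v_{i+1}v_i^*),\qquad b=\frac{v_1}{2\sqrt p},\qquad x=\frac1{2\sqrt p}\sum_{i\le\ell}v_i.$$
Then $A^*=-A$, $\|A\|\le2$ and $1+\|x\|^2=\nu$. A telescoping sum gives $(A+\mu I)x=b$.

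We turn this linear system into a game on $\mathcal H=\mathbb Ce_0\oplus\mathbb C^N$. Let $W$ be the operator on $\mathcal H\otimes\mathcal H$ that vanishes on $\mathbb C^N\otimes\mathbb C^N$ and equals
$$\begin{pmatrix}0&b^*&-b^*\\ b&-\mu I&-A\\ -b&A&\mu I\end{pmatrix}\quad\text{on}\quad\mathbb C(e_0\otimes e_0)\oplus(\mathbb C^N\otimes e_0)\oplus(e_0\otimes\mathbb C^N).\tag{3}$$
The unit vector $\psi=(e_0+x)/\sqrt\nu$ beats every strategy orthogonal to it by a margin of order $\mu$. The next definitions isolate this property.

Write $\Gamma_U(X)=\operatorname{tr}_1[U(X\otimes I)]$. Call $U$ *antisymmetric* if exchanging the two tensor factors turns it into $-U$. For such $U$, we have $G_U(\rho\oplus\sigma)=\Gamma_U(\sigma)\oplus\Gamma_U(\rho)$.

A *good pair* $(U,\Psi)$ consists of an antisymmetric Hermitian $U$ with $\|U\|\le6$ and a unit vector $\Psi$ such that
$$\frac\mu{15}(I-\Psi\Psi^*)\preceq\Gamma_U(\Psi\Psi^*)\preceq\mu I.\tag{4}$$

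Consider deterministic algorithms that evaluate $\Gamma_U$ at $Q$ adaptively chosen Hermitian matrices and then output some $\sigma\in\mathcal D_n$. Call $(n,Q)$ *hard* if for each such algorithm there is a good pair on which its output satisfies $\Psi^*\sigma\Psi\le1/2$.

**Theorem 3.** *The pair $(n,p-1)$ is hard for every $n\ge28p$.*

The second result buys $p-1$ more queries at the price of a polynomial factor in dimension. This factor does not depend on the number of earlier queries.

**Theorem 4.** *Let $L=61^5p^{12}$. If $(n,Q)$ is hard, then $(n',Q+p-1)$ is hard for every $n'\ge Ln$.*

Both theorems are proved in Appendix C.

**Proof of the lower bound in Theorem 1.** Take $p=\lfloor1/(5000\varepsilon)\rfloor\ge2$, so that $n\ge28p$. Let $j\ge0$ be the largest integer with $28pL^j\le n$. By Theorems 3 and 4, $(n,Q)$ is hard for $Q=(j+1)(p-1)$. Since $\log n\le2(j+1)\log L$, we have
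$$Q=\Omega\!\left(\frac{\log n}{\varepsilon\log(1/\varepsilon)}\right).$$
Suppose an algorithm makes at most $Q/2$ queries. Running it on the game $U/6$ takes at most $Q$ evaluations of $\Gamma_U$. So for some good pair, its output $\rho\oplus\sigma$ has $\Psi^*\sigma\Psi\le1/2$. Letting each player deviate to $\Psi\Psi^*$ and using (4) gives
$$\operatorname{gap}(\rho\oplus\sigma)\ge\tfrac16\big\langle\Gamma_U(\Psi\Psi^*),\rho+\sigma\big\rangle\ge\frac\mu{180}=\frac1{4680p}>\varepsilon.\qquad\blacksquare$$

## 4 Analysis - Optimism with a Learned Model

We show that each round advances either the players or the model, and that both kinds of progress are limited. Theorems 5–7 are proved in Appendix B.

### 4.1 Progress of the players

The potential $R$ rises by $\kappa$ in each round, up to the error of the forecast.

**Theorem 5.** *In every round that reaches step 4,*
$$R(z_{t+1})-R(z_t)\ge\kappa+D(z_{t+1}\|w_t)-\eta\,\big|\langle G(w_t)-h_t(w_t),\,w_t-z_{t+1}\rangle\big|.$$

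Call a round that reaches step 6 a *learning round*, and put $F_t=M_{t+1}-M_t$. Then $\|F_t\|\le2$, and the constraints in step 6 give
$$G(w_t)-h_t(w_t)=G_{F_t}(w_t-z_t).\tag{5}$$

### 4.2 Progress of the model

The next inequality says that a large forecast error forces a large change in the model. It is the only place where the two kinds of game differ.

**Theorem 6.** *Let $z,w,z'\in\mathcal Z$ be positive definite. Let $\tau=\tau^{(1)}\oplus\tau^{(2)}$ satisfy $z,w,z'\preceq\tau$ and $\operatorname{tr}\tau\le12$. For every Hermitian $F$ with $\|F\|\le2$ and every $r>1$,*
$$|\langle G_F(w-z),w-z'\rangle|\le2\sqrt{D(w\|z)\,D(z'\|w)}\,\Big(3\sqrt r\,\|F\|_\tau+\frac{24}{\log r}\Big).$$
*If the first blocks of $z,w,z',\tau$ are diagonal, the last factor can be replaced by $3\|F\|_\tau$.*

On the other hand, the model can change only a bounded amount within an epoch.

**Theorem 7.** *Suppose the first $j$ rounds of an epoch are learning rounds, where $j<2^k$ and $j\kappa\le1$. In each of them, $z_t,w_t,z_{t+1}\preceq\tau_t$ and $\operatorname{tr}\tau_t\le12$. Moreover, summing over these rounds,*
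$$\sum_t\|F_t\|_{\tau_t}^2\le144.$$

Together, the three theorems bound the number of queries.

**Theorem 8.** *Let $\varepsilon\le1/8$ and $\eta\ge1$. Put $r=e^{96\eta}$ for quantum games and $r=1$ for semidefinite games. If*
$$144^2\,r\,\eta^3\varepsilon k^2\le1,\tag{6}$$
*then Algorithm 1 returns an $\varepsilon$-equilibrium after at most $16\log(mn)/(\eta\varepsilon)$ queries.*

**Proof.** We claim that an epoch has at most $3/(\kappa k^2)$ learning rounds. Suppose not, and consider its first $j=\lfloor3/(\kappa k^2)\rfloor+1$ rounds. We have $k\ge3$, and (6) gives $\kappa k^2\le1$. Hence
$$j\le4/(\kappa k^2)<1/\kappa\le2^k,$$
and Theorem 7 applies.

Call one of these rounds *fast* if $R(z_{t+1})-R(z_t)\ge\kappa/2$, and *slow* otherwise. The values $R(z_t)$ are nondecreasing and rise by at most $1/k^2$ over these rounds. So at most $2/(\kappa k^2)$ of them are fast.

In a slow round, put $d_t=D(z_{t+1}\|w_t)$. Theorem 5 and (5) give
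$$\eta\,|\langle G_{F_t}(w_t-z_t),w_t-z_{t+1}\rangle|>\frac\kappa2+d_t\ge\sqrt{\kappa d_t}.$$
Since $D(w_t\|z_t)\le\kappa$, the last factor in Theorem 6 must exceed $1/(2\eta)$. For quantum games, $24/\log r=1/(4\eta)$. Thus for both kinds of game,
$$3\sqrt r\,\|F_t\|_{\tau_t}>\frac1{4\eta},\qquad\text{that is,}\qquad\|F_t\|^2_{\tau_t}>\frac1{144\,r\eta^2}.$$
By Theorem 7 and (6), at most $144^2r\eta^2\le1/(\kappa k^2)$ rounds are slow. It follows that $j\le3/(\kappa k^2)$, a contradiction.

Only the last round of an epoch is not a learning round, so an epoch has at most $4/(\kappa k^2)$ rounds. Every epoch but the last raises $R$ by more than $1/k^2$. There are therefore at most $k^2\log mn+1\le2k^2\log mn$ epochs. Each round makes two queries. $\blacksquare$

For quantum games, take $\eta=\log(1/\varepsilon)/192$, so that $r=\varepsilon^{-1/2}$. For semidefinite games, take $\eta=(144k)^{-2/3}\varepsilon^{-1/3}$. Both choices satisfy the hypotheses of Theorem 8 whenever $\varepsilon$ is at most an absolute constant $\varepsilon_0$. For larger $\varepsilon$, we run the algorithm at accuracy $\varepsilon_0$. This proves the upper bounds in Theorems 1 and 2.

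## 5 Conclusion

Learning a game while playing it improves on the optimistic rate by a polynomial factor when one player is classical. When both players are quantum and $n\ge1/\varepsilon$, it saves a factor of $\log(1/\varepsilon)$, and no deterministic algorithm saves more. These results concern queries, and we claim no improvement in running time. Randomized algorithms, quantum games with $n<1/\varepsilon$, and the exact logarithmic factors for semidefinite games remain to be understood.

## Appendix A. Algorithmic details

### A.1 Optimistic step

Suppose $z_t=\rho_t\oplus\sigma_t$ is positive definite, and write $G(z_t)-G_{M_t}(z_t)=C_1\oplus C_2$. For fixed $\alpha$, the equation in step 2 says that $w_t$ is a saddle point of
$$\alpha\big(f_{M_t}(\rho,\sigma)-\langle C_1,\rho\rangle+\langle C_2,\sigma\rangle\big)-D(\rho\|\rho_t)+D(\sigma\|\sigma_t).$$
This function is continuous on a compact set, strictly concave in $\rho$ and strictly convex in $\sigma$. Its saddle point $w(\alpha)$ therefore exists, is unique and is continuous in $\alpha$. Also $w(0)=z_t$. If $D(w(\eta)\|z_t)\le\kappa$, we take $\alpha_t=\eta$. Otherwise, continuity gives an $\alpha_t$ with $D(w(\alpha_t)\|z_t)=\kappa$.

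Each block of $w_t$ is the corresponding block of $\exp(\log z_t-\alpha_th_t(w_t))$, normalized to trace one. Thus $w_t$ is positive definite. Substituting this formula shows that, for all $z\in\mathcal Z$,
$$D(z\|z_t)=D(z\|w_t)+D(w_t\|z_t)+\alpha_t\langle h_t(w_t),w_t-z\rangle.\tag{7}$$

### A.2 Corrective and learning steps

Since $G$ is linear, the test in step 3 needs no further queries. If it fails, the minimax theorem gives a $z\in\mathcal Z$ with $\langle G(w_i),z\rangle<-\varepsilon$ for all $i\le t$. A small perturbation of $z$ is a positive definite point of $K_{t+1}$. At a singular point, $R$ has slope $-\infty$ toward any positive definite point, so $z_{t+1}$ is positive definite.

With $K_1=\mathcal Z$, the sets $K_t$ are nested. For $a\le b$, first-order optimality of $z_a$ gives $\langle\log z_a-\log z_1,z_b-z_a\rangle\ge0$. Equivalently,
$$D(z_b\|z_a)\le R(z_b)-R(z_a).\tag{8}$$

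Finally, $\|\cdot\|_{\tau_t}$ is a Hilbert norm on Hermitian matrices. Step 6 is the projection in this norm onto a closed convex set that contains $U$.

## Appendix B. Upper bound proofs

### B.1 Proof of Theorem 5

By (1) and the definition of $K_{t+1}$, we have $\langle G(w_t),w_t-z_{t+1}\rangle\ge\varepsilon$. Combining (8) with (7) at $z=z_{t+1}$ gives
$$R(z_{t+1})-R(z_t)\ge D(z_{t+1}\|w_t)+D(w_t\|z_t)+\alpha_t\varepsilon-\alpha_t\langle G(w_t)-h_t(w_t),w_t-z_{t+1}\rangle.$$
Step 2 ensures that $D(w_t\|z_t)+\alpha_t\varepsilon\ge\kappa$ and $\alpha_t\le\eta$. $\blacksquare$

### B.2 Proof of Theorem 6

**A lower bound on relative entropy.** For $T\succ0$ and Hermitian $\delta$, the Bogoliubov–Kubo–Mori form is
$$g_T(\delta)=\int_0^\infty\operatorname{tr}\big[\delta(T+yI)^{-1}\delta(T+yI)^{-1}\big]\,dy.$$
It is the Hessian of $\operatorname{tr}T\log T$ in direction $\delta$. It is nonincreasing in $T$, because inversion reverses the semidefinite order and $\operatorname{tr}\delta X\delta X$ is nondecreasing in $X\succeq0$. So for positive definite density matrices $\rho,\rho'\preceq T$ and $\delta=\rho'-\rho$, Taylor's formula gives
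$$D(\rho'\|\rho)=\int_0^1(1-\theta)\,g_{\rho+\theta\delta}(\delta)\,d\theta\ge\tfrac12g_T(\delta).\tag{9}$$

**Three factorizations.** Work in an eigenbasis of $T$, with eigenvalues $\lambda_i$. Then
$$g_T(\delta)=\sum_{i,j}c_{ij}|\delta_{ij}|^2,\qquad c_{ij}=\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\ge\frac1{\max(\lambda_i,\lambda_j)},$$
where $c_{ij}=1/\lambda_i$ if $\lambda_i=\lambda_j$. Split $\delta=\delta_{\rm near}+\delta_{\rm far}$, where $\delta_{\rm near}$ keeps the entries with $1/r\le\lambda_i/\lambda_j\le r$. Both parts are Hermitian, and $g_T(\delta_{\rm far})\le g_T(\delta)$.

(a) Near entries have $1/\lambda_i\le rc_{ij}$. Hence $\delta_{\rm near}=\sqrt TX$ with $\|X\|_F^2\le r\,g_T(\delta)$.

(b) Every Hermitian $\xi$ equals $\sqrt TY+Y^*\sqrt T$ for $Y_{ij}=\xi_{ij}\sqrt{\lambda_i}/(\lambda_i+\lambda_j)$. Moreover,
$$\|Y\|_F^2=\frac12\sum_{i,j}\frac{|\xi_{ij}|^2}{\lambda_i+\lambda_j}\le\frac12g_T(\xi).$$

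(c) Let $Z_{ij}=\delta_{ij}/\sqrt{\lambda_i}$ if $\lambda_i>r\lambda_j$, and $Z_{ij}=0$ otherwise. Then $\delta_{\rm far}=\sqrt TZ+Z^*\sqrt T$. When $\lambda_i>r\lambda_j$, we have $c_{ij}=c_{ji}\ge(\log r)/\lambda_i$, so $\|Z\|_F^2\le g_T(\delta)/(2\log r)$. Therefore
$$\|\delta_{\rm far}\|_1\le2\sqrt{\operatorname{tr}T}\,\|Z\|_F\le\sqrt{\frac{2\operatorname{tr}T\cdot g_T(\delta)}{\log r}}.$$

**The bilinear bound.** Put $T=\tau^{(1)}$ and $T'=\tau^{(2)}$, so that $\sqrt{\operatorname{tr}T\operatorname{tr}T'}\le6$. Let $\delta,\delta'$ be Hermitian matrices on the two players' spaces, and write $g=g_T(\delta)$ and $g'=g_{T'}(\delta')$. Decompose
$$\delta\otimes\delta'=\delta_{\rm near}\otimes\delta'+\delta_{\rm far}\otimes\delta'_{\rm near}+\delta_{\rm far}\otimes\delta'_{\rm far}.$$
For the first term, apply (a) to $\delta$ and (b) to $\delta'$. Cauchy–Schwarz gives
$$|f_F(\delta_{\rm near},\delta')|=\big|2\operatorname{Re}\operatorname{tr}\big[F(\sqrt T\otimes\sqrt{T'})(X\otimes Y)\big]\big|\le\sqrt{2r\,gg'}\,\|F\|_\tau.$$
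The second term obeys the same bound, with the players exchanged. By (c), the third contributes at most
$$\|F\|\,\|\delta_{\rm far}\|_1\|\delta'_{\rm far}\|_1\le\frac{24\sqrt{gg'}}{\log r}.$$
Adding the three bounds,
$$|f_F(\delta,\delta')|\le\sqrt{gg'}\Big(3\sqrt r\,\|F\|_\tau+\frac{24}{\log r}\Big).\tag{10}$$
If $T$ and $\delta$ are diagonal, then $\delta=\delta_{\rm near}$ already for $r=1$. Only the first term remains, and the factor in parentheses can be replaced by $3\|F\|_\tau$.

To finish, expand $\langle G_F(w-z),w-z'\rangle$ into two terms by (1), and apply (10) to each. By (9), the forms $g$ of the two blocks of $w-z$ sum to at most $2D(w\|z)$. Those of $w-z'$ sum to at most $2D(z'\|w)$. Cauchy–Schwarz gives the theorem. $\blacksquare$

### B.3 Proof of Theorem 7

We first recall that, for positive definite $X,Y$ of equal trace,
$$\|\sqrt X-\sqrt Y\|_F^2\le D(X\|Y).\tag{11}$$
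Indeed, let $x_i,y_j$ be their eigenvalues, and let $\pi_{ij}$ be the squared overlaps of their eigenvectors. The two sides equal $\sum\pi_{ij}(\sqrt{x_i}-\sqrt{y_j})^2$ and $\sum\pi_{ij}\big(x_i\log(x_i/y_j)-x_i+y_j\big)$, and the inequality holds term by term.

**Domination.** We use a matrix form of the Rademacher–Menshov dyadic argument. For $q\in\{t,t+1\}$, we have $q-s\le j<2^k$. The binary expansion of $q-s$ splits $[s,q]$ into at most $k$ dyadic intervals. So $\sqrt{z_q}-\sqrt{z_s}$ is a sum of at most $k$ of the increments in (2). Hermitian matrices satisfy $(\sum_{i\le a}X_i)^2\preceq a\sum_{i\le a}X_i^2$. Apply this first to the three terms of
$$\sqrt{w_t}=\sqrt{z_s}+(\sqrt{z_t}-\sqrt{z_s})+(\sqrt{w_t}-\sqrt{z_t}),$$
and then to the increments that make up the middle term. This gives $w_t\preceq\tau_t$. The same argument without the last term gives $z_t,z_{t+1}\preceq\tau_t$.

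**Trace.** Dyadic intervals of one length overlap only at endpoints. By (11) and (8), the squared Frobenius norms of their increments sum to at most $R(z_{t+1})-R(z_s)\le1/k^2$. There are $k$ lengths. Also, $\|\sqrt{w_i}-\sqrt{z_i}\|_F^2\le\kappa$ by (11). Hence
$$\operatorname{tr}\tau_t\le3(2+1+j\kappa)\le12.$$

**Model movement.** Let $\Omega_t=\tau_t^{(1)}\otimes\tau_t^{(2)}$, with $\Omega_{s-1}=0$. Within the epoch, these matrices are nondecreasing and have trace at most $36$. Put $E_t=U-M_t$, so that $E_t^2\preceq4I$. Since step 6 projects onto a convex set containing $U$,
$$\begin{aligned}\|F_t\|_{\tau_t}^2&\le\operatorname{tr}\Omega_tE_t^2-\operatorname{tr}\Omega_tE_{t+1}^2\\&\le\operatorname{tr}\Omega_{t-1}E_t^2-\operatorname{tr}\Omega_tE_{t+1}^2+4\operatorname{tr}(\Omega_t-\Omega_{t-1}).\end{aligned}$$
The sum telescopes to at most $4\cdot36=144$. $\blacksquare$

## Appendix C. Lower bound proofs

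### C.1 Preliminaries

Write vectors in $\mathcal H$ as $y=y_0e_0+\tilde y$ with $\tilde y\in\mathbb C^N$. For a matrix $X$ on $\mathcal H$, let $\operatorname{col}(X)$ be the $\mathbb C^N$ part of $Xe_0$. The vector $v_1$, and hence $b$, is fixed in advance.

**Lemma 9.** *The operator $W$ is antisymmetric, $\|W\|\le3$, and $W(\psi\otimes\psi)=0$. The matrix $\Gamma_W(X)$ depends on $A$ only through $A\operatorname{col}(X)$. Finally, $\Gamma_W(\psi\psi^*)=\mu J$, where*
$$y^*Jy=\frac{\|\tilde y-y_0x\|^2}\nu,\qquad\frac{I-\psi\psi^*}\nu\preceq J\preceq I-\psi\psi^*.$$
*In particular, $(W,\psi)$ is a good pair.*

**Proof.** Exchanging the last two blocks of (3) changes its sign. Its norm is at most $\sqrt2\|b\|+\mu+\|A\|\le3$. It annihilates $(1,x,x)$, because $(A+\mu I)x=b$.

The part of $y^*\Gamma_W(X)y$ that involves $A$ is $2\operatorname{Re}\big(y_0\,\tilde y^*A\operatorname{col}(X)\big)$. This follows from (3) when $X$ has rank one, and by linearity in general.

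The components of $\sqrt\nu\,\psi\otimes y$ in the three blocks are $y_0(1,x,x)+(0,0,\tilde y-y_0x)$, which gives the formula for $J$. The map $y\mapsto\tilde y-y_0x$ has kernel $\mathbb C\psi$. Its nonzero squared singular values are the eigenvalues of $I+xx^*$, and these lie in $[1,\nu]$. $\blacksquare$

The next lemma is the usual resisting oracle for a chain.

**Lemma 10.** *Let $N\ge27p$. An adversary can answer $p-1$ adaptive requests for products with $A$ so that the following holds. There are a subspace $S\subset\mathbb C^N$ of dimension at most $2p$ and a vector $h\in e_0+S$ with $\|h\|^2=5/4$. For every unit $u\in\mathbb C^N$ orthogonal to $S$, some choice of $v_2,\dots,v_\ell$ agrees with all the answers and has*
$$e_0+x=h+\tfrac52u.$$

**Proof.** On the $j$th request $y_j$, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and $y_1,\dots,y_j$. Provided all later $v_i$ are also orthogonal to $y_j$, the product $Ay_j$ depends only on $v_1,\dots,v_{j+1}$. Return this product.

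Let $S$ be the span of $v_1,\dots,v_p$ and the requests, and let $h=e_0+\sum_{i\le p}v_i/(2\sqrt p)$. Since $\dim S^\perp\ge25p$, we can choose orthonormal $v_{p+1},\dots,v_\ell\in S^\perp$ with sum $5\sqrt p\,u$. $\blacksquare$

We also need the code construction of Knill et al. (2000).

**Lemma 11.** *Let $B_1,\dots,B_q$ be Hermitian operators on a space of dimension at least $a(q+1)^2$. There is an orthogonal projector $P$ of rank $a$ such that every $PB_iP$ is a multiple of $P$.*

**Proof.** Choose $a(q+1)$ unit vectors $y_j$ in turn, each orthogonal to $y_{j'}$ and $B_iy_{j'}$ for all $j'<j$ and all $i$. The assumption on the dimension allows this.

Tverberg's theorem (1966) states that any $(a-1)(q+1)+1$ or more points in $\mathbb R^q$ can be split into $a$ parts whose convex hulls share a point. Apply it to the points $(y_j^*B_iy_j)_{i\le q}$. Let $\theta_j$ be the convex weights that represent the common point within each part. Form one vector $\sum_j\sqrt{\theta_j}\,y_j$ from each part. These vectors are orthonormal, and their span has the required property. $\blacksquare$

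**Padding.** Suppose $(U,\Psi)$ is a good pair on a subspace with projector $P$, and put $P^\perp=I-P$. Extend $U$ by zero and define
$$U^+=U+\mu\,(P\otimes P^\perp-P^\perp\otimes P).$$
The three summands have orthogonal supports, and
$$\Gamma_{U^+}(X)=\Gamma_U(PXP)+\mu\operatorname{tr}(PX)P^\perp-\mu\operatorname{tr}(P^\perp X)P.\tag{12}$$
Hence $(U^+,\Psi)$ is a good pair on the whole space.

By (12), an algorithm for $U^+$ yields one for $U$ with the same number of evaluations. We replace its output $\sigma$ by $P\sigma P$ normalized to trace one, or by any density matrix if $P\sigma P=0$. This cannot decrease $\Psi^*\sigma\Psi$. So hardness of $(n,Q)$ is preserved when $n$ grows.

### C.2 Proof of Theorem 3

Take $N=27p$, and answer the evaluations using Lemmas 9 and 10. Let $\sigma$ be the output. Since $\dim S^\perp\ge25$, some unit $u\in S^\perp$ has $u^*\sigma u\le1/25$. Choose its sign so that $\operatorname{Re}h^*\sigma u\le0$. For the resulting good pair $(W,\psi)$,
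$$\psi^*\sigma\psi\le\frac{5/4+1/4}\nu=\frac15.$$
Padding covers every $n\ge28p$. $\blacksquare$

### C.3 Proof of Theorem 4

Take $N=60p^2$, and let $\mathcal Y$ be a space of dimension $np^2(N+1)^4$. Each player's space will be $\mathcal H\otimes\mathcal Y$. Its dimension is at most $Ln$, so padding handles every $n'\ge Ln$. Fix an algorithm that makes $Q+p-1$ evaluations.

**The first queries.** Answer the first $p-1$ queries $X_1,\dots,X_{p-1}$ with $\Gamma_W(\operatorname{tr}_{\mathcal Y}X_j)\otimes I$, using Lemmas 9 and 10. This fixes $S$ and $h$, and leaves $u$ free.

**A subspace for the next game.** For Hermitian $B$ on $\mathcal H$, write $X^B=\operatorname{tr}_{\mathcal H}[(B\otimes I)X]$. Apply Lemma 11 to the $(p-1)(N+1)^2$ matrices $X_j^B$, where $B$ ranges over a basis of the Hermitian matrices on $\mathcal H$. We obtain a projector $P$ of rank $n$ on $\mathcal Y$ such that
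$$PX_j^BP\text{ is a multiple of }P\quad\text{for every }j<p\text{ and every Hermitian }B.\tag{13}$$

**An operator that the first queries cannot see.** Let $\mathcal T$ be the list of the $2(p-1)$ Hermitian matrices
$$\operatorname{tr}_{\mathcal Y}[(I\otimes P)X_j]\qquad\text{and}\qquad\operatorname{tr}_{\mathcal Y}[(I\otimes P^\perp)X_j].$$
Consider the vectors in $\mathbb C^N$ that are orthogonal to $S$ and to $Th$ for all $T\in\mathcal T$. They form a space of dimension at least $N-4p\ge14(2p)^2$. By Lemma 11, it contains a $14$-dimensional subspace on which each $T\in\mathcal T$ compresses to a scalar $c_T$.

Choose a unit vector $u$ in this subspace, and let $P_{13}$ project onto its orthogonal complement within the subspace. Complete $A$, $W$ and $\psi$ by Lemma 10 with this $u$. Define
$$a=h-\tfrac12u,\qquad C=\frac1\nu\Big(aa^*+\frac6{13}P_{13}\Big),\qquad\Lambda=\psi\psi^*-C.$$
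Since $u\perp Th$, every $T\in\mathcal T$ satisfies
$$\nu\operatorname{tr}\Lambda T=\Big(h^*Th+\frac{25}4c_T\Big)-\Big(h^*Th+\frac14c_T\Big)-6c_T=0.$$
Thus $\operatorname{tr}PX_j^\Lambda=\operatorname{tr}P^\perp X_j^\Lambda=0$. By (13), it follows that $PX_j^\Lambda P=0$. So (12) gives, for every game $U'$ on the range of $P$,
$$\Gamma_{U'^+}(X_j^\Lambda)=0\qquad(j<p).\tag{14}$$

We also have
$$0\preceq C\preceq J/2.\tag{15}$$
To see this, write $y=y_0(e_0+x)+y'$ with $y'=\tilde y-y_0x$. Both $a$ and the range of $P_{13}$ are orthogonal to $e_0+x=h+\frac52u$. The vector $\tilde a=a-e_0$ has squared norm $1/2$ and is orthogonal to the range of $P_{13}$. Hence
$$\nu\,y^*Cy=|\tilde a^*y'|^2+\tfrac6{13}\|P_{13}y'\|^2\le\tfrac12\|y'\|^2,$$
which proves (15). In particular, $C\psi=0$ and $\|C\|\le1/2$.

**The nested game.** Given a good pair $(U',\Psi')$ on the range of $P$, put
$$U=W\otimes I+(\Lambda\otimes\Lambda)\otimes U'^+,\qquad\Psi=\psi\otimes\Psi'.$$
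In the formula for $U$, the tensor factors are ordered as $(\mathcal H\otimes\mathcal H)\otimes(\mathcal Y\otimes\mathcal Y)$. Then $U$ is antisymmetric, and
$$\Gamma_U(X)=\Gamma_W(\operatorname{tr}_{\mathcal Y}X)\otimes I+\Lambda\otimes\Gamma_{U'^+}(X^\Lambda).\tag{16}$$
By (14), this agrees with the first $p-1$ answers for every choice of $U'$.

We check that $(U,\Psi)$ is good. Let $\Pi=\psi\psi^*\otimes\psi\psi^*$ and $\Xi=\Lambda\otimes\Lambda-\Pi$. Then $W\Pi=\Xi\Pi=0$ and $\|\Xi\|\le1/2$. So $U$ is the orthogonal direct sum of $\Pi\otimes U'^+$ and $W\otimes I+\Xi\otimes U'^+$. This gives
$$\|U\|\le\max\{6,\ 3+3\}=6.$$
Next, let $B'=\Gamma_{U'^+}(\Psi'\Psi'^*)$, which satisfies (4) on $\mathcal Y$. Since $\psi^*\Lambda\psi=1$, equation (16) gives
$$\Gamma_U(\Psi\Psi^*)=\mu J\otimes I-C\otimes B'+\psi\psi^*\otimes B'.$$
This is at most $\mu I$, because $J\preceq I-\psi\psi^*$ and $0\preceq B'\preceq\mu I$. By (15), $C\otimes B'\preceq\frac\mu2J\otimes I$. Since $2\nu=15$, we conclude that
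$$\Gamma_U(\Psi\Psi^*)\succeq\frac\mu{15}\Big((I-\psi\psi^*)\otimes I+\psi\psi^*\otimes(I-\Psi'\Psi'^*)\Big)=\frac\mu{15}(I-\Psi\Psi^*).$$

**The remaining queries.** The objects $W,\Lambda,P,\psi$ are now fixed and do not depend on $U'$. By (16) and (12), each further evaluation of $\Gamma_U$ needs one evaluation of $\Gamma_{U'}$. The rest of the run therefore defines a deterministic algorithm that makes $Q$ evaluations of $\Gamma_{U'}$.

If the original algorithm outputs $\sigma$, let the new one output $\sigma'$, the normalization of $P\sigma^{\psi\psi^*}P$. This matrix is positive semidefinite with trace at most one. If it is zero, any $\sigma'$ will do. Since $(n,Q)$ is hard, some good pair $(U',\Psi')$ gives $\Psi'^*\sigma'\Psi'\le1/2$. For the corresponding pair $(U,\Psi)$,
$$\Psi^*\sigma\Psi\le\Psi'^*\sigma'\Psi'\le\tfrac12.\qquad\blacksquare$$

### C.4 Proof of the lower bound in Theorem 2

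Take $p=\lfloor\varepsilon^{-2/3}/200\rfloor\ge2$ and $N=27p$, and regard $\mathcal H$ as a subspace of $\mathbb C^n$. The classical player has $4N\le m$ actions $(j,\theta)$, with $j\le N$ and $\theta\in\{\pm1,\pm\mathrm i\}$. We repeat actions if necessary to reach $m$. The payoff of $(j,\theta)$ against $\sigma$ is
$$\tfrac13\operatorname{Re}\Big(\theta\,\big[(A+\mu I)\operatorname{col}(\sigma)-b/\nu\big]_j\Big).$$
This is affine in $\sigma$ and bounded by $1$ in absolute value on $\mathcal D_n$, so it defines a semidefinite game. Every action earns zero against $\psi\psi^*$, because $\operatorname{col}(\psi\psi^*)=x/\nu$. Since $A^*=-A$, each query can be answered with two products with $A$.

Suppose an algorithm makes at most $(p-1)/2$ queries. Answer them by Lemma 10, and let $\sigma$ be its output for the second player. Choose $u\in S^\perp$ orthogonal to $\operatorname{col}(\sigma)$. Then
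$$\|\operatorname{col}(\sigma)-x/\nu\|\ge\frac5{2\nu}=\frac13.$$
Since $A^*=-A$, we have $\|(A+\mu I)y\|\ge\mu\|y\|$ for all $y$. Hence some action earns at least
$$\frac\mu{9\sqrt{2N}}\ge\frac1{1720\,p^{3/2}}>\varepsilon$$
against $\sigma$. The second player can secure zero by deviating to $\psi\psi^*$, so the output has gap greater than $\varepsilon$. $\blacksquare$
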